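# Guarding a Target Set in Closed Form: The Attack Game Is Solvable Only for Polyhedra

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the target sets for which the target defense game of Lee and Bakolas has a closed-form solution. Formulas may use arithmetic, radicals, elementary functions and iterated integration. We prove that, in every dimension $n\ge2$ and for every speed ratio $0<\gamma<1$, the attack game on a closed convex target is solved by finitely many such formulas if and only if the target is a polyhedron. No smoothness or algebraicity of the target is assumed. On a flat face the attack point is given by a quartic. On any curved piece, transcendental functions are of no help and an equation of degree at least six is unavoidable. We also settle the planar capture game, which has a closed form exactly where the normal lines of the target lie on an algebraic curve of degree at most four in the dual plane.

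## I. Introduction

Target guarding is one of the basic models of differential game theory. Isaacs [1] treated it by comparing the times at which the players can reach each point. A main attraction of his method is that it often yields feedback laws as explicit formulas.

The validity of the method is now well established. In [2], Yan *et al.* solve a game with a half-space target. In [3], Lee and Bakolas treat any closed convex target in $\mathbb R^n$. They distinguish a *capture game*, played when the defender can intercept, from an *attack game*, played when it cannot, and they reduce each to an optimization problem over the target. Fu and Liu [4] justify the geometric solution for several defenders, Dorothy *et al.* [5] confine the attacker near its initial Apollonius circle, and Ivanov and Koshkin [6] show that the method stays optimal in discrete time when the capture radii are positive.

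These works do not determine when the optimization can be carried out explicitly. Remarks 2 and 3 of [3] say that closed forms exist for targets of simple shape. We ask which shapes these are.

The closest earlier results concern algebraic problems and radicals. Bajaj [7] and De Carufel *et al.* [8] exhibit unsolvable instances of geometric optimization, the latter for paths refracted at several interfaces. Draisma *et al.* [9] count the critical points of the distance to a variety, and Duff [10] studies the associated Galois groups. The attack point obeys Snell's law, whose equations for a flat or circular interface are classical in optics. We know of no classification that covers all targets or allows transcendental formulas.

Our main result is that the attack game is solvable in closed form exactly for polyhedra (Theorems 2 and 3). The proof has two parts. We first show that a closed-form attack point must be an algebraic function. We then show that any curvature puts the symmetric group $S_6$ inside its Galois group. The same tools classify the planar capture game (Theorem 1), where the answer is different.

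Section II states the problem and Section III collects three lemmas. Section IV treats the two games. Section V revisits the examples of [3], and Section VI concludes.

## II. Problem Formulation

### A. Notation

The inner product $\langle\cdot,\cdot\rangle$ is extended bilinearly to $\mathbb C^n$, and $q(w):=\langle w,w\rangle$. A *general* point is one outside a proper analytic subset.

A tuple of analytic germs in the variables $\mathbf x$ is *algebraic* if it is algebraic over $\mathbb C(\mathbf x)$. Its *branches* are its analytic continuations. Its Galois group equals its monodromy group and permutes the branches transitively and faithfully.

We use the *uniform position theorem* [11, Ch. III, §1]: the intersection points of an irreducible complex plane curve of degree $N$ with a general line have monodromy group $S_N$.

### B. The Target Defense Game

Let $n\ge2$ and let $\Omega\subsetneq\mathbb R^n$ be nonempty, closed and convex. A defender $P$ and an attacker $E$ have simple motion, with speeds $1$ and $\gamma\in(0,1)$. The state is $\mathbf x=(x_P,x_E)$, and $d:=x_P-x_E$. We recall the solution from [3, Theorems 1, 3, 4].

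The Apollonius ball has center $\alpha=(x_E-\gamma^2x_P)/(1-\gamma^2)$ and radius $\beta=\gamma\|d\|/(1-\gamma^2)$. In the defender's winning set $\mathcal R_c$, the payoff is the distance from the capture point to $\Omega$, and the value is
$$V_c=\operatorname{dist}(\alpha,\Omega)-\beta. \tag{1}$$

In the attacker's winning set, the payoff is the separation of the players when $E$ reaches $\Omega$. The value, written with the opposite sign in [3], is
$$V_a=\max_{z\in\Omega}\varphi(z;\mathbf x),\qquad \varphi(z;\mathbf x):=\|z-x_P\|-\|z-x_E\|/\gamma. \tag{2}$$
This winning set is $\mathcal R_a=\{x_E\notin\Omega,\ V_a>0\}$.

For $c\ge0$, the inequality $\varphi\ge c$ says that the strictly convex function $(c+\|z-x_E\|/\gamma)^2-\|z-x_P\|^2$ is nonpositive. The maximizer in (2) is therefore unique, and hence continuous on $\mathcal R_a$. We call it the *attack point* $z=z(\mathbf x)$ and write
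$$x_E=z+ru,\qquad x_P=z+sv,\qquad \mu:=r/s,$$
with unit vectors $u,v$ and $0<r<\gamma s$. The optimal strategies of $E$ and $P$ are $-u$ and $-v$. Danskin's theorem and $d=sv-ru$ give
$$\nabla V_a=(v,-u/\gamma), \tag{3}$$
$$r=\gamma(s-V_a),\qquad s(v-\gamma u)=d-\gamma V_a\,u. \tag{4}$$
Since $q(u)=q(v)=1$, the vector $v-\gamma u$ is nonzero. Thus $r,s,z$ are rational in $\mathbf x,V_a,\nabla V_a$.

### C. Closed Form

An analytic function on a connected open set has *closed form* if its germ at some point lies in a tower of fields of meromorphic germs
$$\mathbb C(\mathbf x)=K_0\subset\dots\subset K_m,\qquad K_j=K_{j-1}(y_j),$$
where each $y_j$ is of one of three types:

1. a radical: some positive power of $y_j$ lies in $K_{j-1}$;
2. an integral: all $\partial_iy_j$ lie in $K_{j-1}$;
3. an exponential of an integral: all $\partial_iy_j/y_j$ lie in $K_{j-1}$.

This is Liouville's class of functions representable by quadratures [12]. It is closed under differentiation, $\exp$, $\log$, and the trigonometric functions and their inverses. Constants are arbitrary, so a formula may depend on $\Omega$ and $\gamma$ in any way.

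The attack game is *solvable in closed form* if $V_a$ has closed form on each of finitely many connected open sets whose union is dense in $\mathcal R_a$.

## III. Closed-Form Functions

The ideas of this section are classical. Lemma 1 is standard [12], Lemma 2 is a version of Liouville's principle [13], and Lemma 3 uses the jet-counting argument behind algebraicity criteria such as [14].

**Lemma 1.** *An algebraic tuple with closed form has a solvable Galois group $G$.*

*Proof.* Let $G_j\le G$ be its Galois group over $K_j$. A transcendental $y_j$ leaves this group unchanged. If $y_j$ is algebraic of type 2, taking the trace shows that $y_j\in K_{j-1}$. If it is algebraic of type 3, taking the norm shows that it is a radical. So $G_j$ is normal in $G_{j-1}$ with cyclic quotient, and the $m$-th derived subgroup of $G$ lies in $G_m$. This derived subgroup is normal in $G$ and fixes a branch, so it is trivial. ∎

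**Lemma 2.** *Let a tuple $f$ have closed form and not be algebraic. On some open set there is a holomorphic deformation $F(\mathbf x,c)$, with $c$ near $0$, such that:*

- *(a) $F(\cdot,0)=f$ and $\partial_cF(\cdot,0)\not\equiv0$;*
- *(b) every polynomial identity among $\mathbf x,f,\partial_{\mathbf x}f$ also holds for $F$;*
- *(c) the arcs $c\mapsto(F(\mathbf x,c),c)$ lie on algebraic curves of bounded degree.*

*Proof.* Take the least $j$ such that $f$ is algebraic over $K_j$. Then $y=y_j$ is transcendental over $K=K_{j-1}$, so it has type 2 or 3. Put $Y=y+c$ or $Y=(1+c)y$, respectively. Since $Y$ satisfies the same differential equations as $y$, the substitution $y\mapsto Y$ embeds $K(y)$ into the germs in $(\mathbf x,c)$ and commutes with $\partial_{\mathbf x}$.

At a general point, apply the implicit function theorem to the minimal polynomial of a primitive element of $K(y,f)$ over $K(y)$. This extends the embedding to $K(y,f)$, with the identity as its restriction to $c=0$. It still commutes with $\partial_{\mathbf x}$, because derivations extend uniquely to finite extensions. Let $F$ be the image of $f$. This gives (b).

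The map $\partial_c|_{c=0}$ induces a derivation of $K(y,f)$ that kills $K$ but not $y$. Some $f_i$ is transcendental over $K$, and $y$ is algebraic over $K(f_i)$. The derivation therefore does not kill $f_i$, which gives (a).

Finally, each $F_i(\mathbf x,\cdot)$ satisfies a nontrivial polynomial equation of bounded degree in $(c,F_i)$. Bézout's inequality gives (c). ∎

**Lemma 3.** *Let $\widehat M$ be a germ of an $m$-dimensional complex submanifold at a point $p$. Suppose it contains smooth arcs through $p$ that lie on algebraic curves of degree at most $D$, and that their tangent directions are Zariski dense in $\mathbb P(T_p\widehat M)$. Then the Zariski closure of $\widehat M$ has dimension $m$.*

*Proof.* Let a polynomial of degree at most $\ell$ restrict to a nonzero germ of order $\nu$ on $\widehat M$. Its order on one of the arcs is exactly $\nu$, so $\nu\le D\ell$ by Bézout's theorem. Such restrictions are thus determined by their $D\ell$-jets. The Hilbert function of the Zariski closure is therefore $O(\ell^m)$. ∎

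## IV. Games of Degree

### A. Capture Game of Degree

For $n=2$, let $\ell(\mathbf x)$ be the normal line joining $\alpha$ to its projection on $\Omega$. We view it as a point of the dual plane.

**Theorem 1.** *Let $n=2$ and let $V_c$ be analytic on a connected open set $U\subset\mathcal R_c$ on which $x_P\ne x_E$. Then $V_c$ has closed form on $U$ if and only if $\ell(U)$ lies on an algebraic curve of degree at most four.*

*Proof.* After a rotation, write $\ell$ locally as $(m_0,m_1)$, where $\alpha_2=m_0+m_1\alpha_1$. The map $\ell$ has rank one, and the gradient of the distance at $\alpha$ is $\pm(1,m_1)/\sqrt{1+m_1^2}$. If $\ell(U)$ lies on a curve of degree at most four, this gradient is expressible by radicals. One integration then gives $V_c$.

Conversely, let $V_c$ have closed form, so that $\ell$ does too. Suppose $\ell$ is not algebraic, and deform it by Lemma 2. The rank condition persists, so the points $(\ell(\mathbf x,c),c)$ fill a surface. Choose $\mathbf x_0$ with $\partial_c\ell(\mathbf x_0,0)\neq0$.

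Every nearby state with $\alpha\in\ell(\mathbf x_0)$ gives an arc through $(\ell(\mathbf x_0),0)$. Its tangent satisfies $\partial_cm_0+\alpha_1\partial_cm_1=0$, so infinitely many tangent directions occur. By Lemma 3 the surface is algebraic. Then its slice $c=0$ is algebraic, and so is $\ell$, a contradiction.

Hence $\ell$ is algebraic and its image lies on an irreducible curve of some degree $N$. The point $\ell(\mathbf x)$ is an intersection of this curve with the line dual to $\alpha$. Its Galois group is $S_N$ by uniform position, and Lemma 1 gives $N\le4$. ∎

### B. Attack Game of Degree

Let $V_a$ be analytic on a connected open set $U\subset\mathcal R_a$. By (3) and (4), $z$ is analytic there. Let $k$ be its maximal rank. Near a general state $\mathbf x_0$, the map $z$ is a submersion onto a $k$-dimensional analytic manifold $M\subset\Omega$.

Place the origin at $z(\mathbf x_0)$. Let $T=T_0M$ and let $\pi$ be the orthogonal projection onto $T$. We use the same letters for their complexifications. We have
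$$\nabla_z\varphi=\frac u\gamma-v,\qquad \nabla_z^2\varphi=\frac{I-vv^\top}{s}-\frac{I-uu^\top}{\gamma r}. \tag{5}$$
Criticality on $M$ is Snell's law $\pi u=\gamma\pi v$. It implies $u\notin T$, so $k\le n-1$.

**Lemma 4.** *At a general state, $v\notin T$ and $z$ is a nondegenerate critical point of $\varphi|_M$. If one of $V_a,z,u,v$ has closed form, then all of them do.*

*Proof.* The case $k=0$ is immediate, so let $k\ge1$. The states with $v$ tangent to $M$ depend on at most $k+(k-1)+(n-k-1)+2<2n$ parameters.

Let $H$ be the Hessian of $\varphi|_M$. Differentiating the criticality condition gives
$$H\,\partial_{x_E}z=-\frac{\pi(I-uu^\top)}{\gamma r},\qquad H\,\partial_{x_P}z=\frac{\pi(I-vv^\top)}{s}.$$
Both right sides map onto $T$. So $H$ is invertible and both partial differentials of $z$ map onto $T$.

By (2)–(4), a closed form for $V_a$ or for $z$ gives one for all four functions. Suppose $u$ has closed form. The matrix $\partial_{x_P}u=-(I-uu^\top)\partial_{x_P}z/r$ has rank $k$ and image $(I-uu^\top)T$.

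- If $k=n-1$, its kernel is spanned by $v$. So $v$ has closed form, and (3) gives $V_a$ by integration.
- If $k\le n-2$, linear algebra gives a nonzero closed-form vector $w\perp T+\mathbb Ru$. Then $w^\top\partial_{x_E}u=w^\top/r$ determines $r$, and hence $z$.

The argument for $v$ is symmetric. ∎

**Proposition 1.** *If $z$ has closed form, then $z$ is algebraic.*

*Proof.* Suppose not, so that $k\ge1$. Deform $(z,r,s)$ by Lemma 2. The equations defining $r^2$ and $s^2$, the rank condition, and the identity $(\partial_{\mathbf x}z)^\top(u-\gamma v)=0$ all persist. So the points $(z(\mathbf x,c),c)$ fill a complex manifold $\widehat M$ of dimension $k+1$, and $z(\mathbf x,c)$ is a critical point of $\varphi$ on the slice $M_c$.

Write $M_c=\{y+g(y,c):y\in T\}$ locally, with $g\perp T$, and put $\eta=\partial_cg(0,0)$. If $\partial_cg(\cdot,0)$ vanished identically, nondegeneracy would give $\partial_cz(\cdot,0)\equiv0$, contrary to Lemma 2(a). We may therefore choose $\mathbf x_0$ so that $\eta\ne0$.

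By nondegeneracy, every state $(sv,ru)$ near $\mathbf x_0$ with $\pi u=\gamma\pi v$ has attack point $0$. Each such state gives an arc in $\widehat M$ through the origin, with tangent $(\xi+\eta,1)$ for some $\xi\in T$. Differentiating the criticality condition in $c$ yields
$$\pi\nabla_z^2\varphi\,(\xi+\eta)+\langle u/\gamma-v,\ g_{yy}\xi+g_{yc}\rangle=0.$$

For fixed $u,v,s$, this makes $\xi$ a rational function of $r$. A polynomial that vanishes on all our vectors $\xi$ must therefore vanish at the limit of this function as $r\to0$. By (5), the limit solves $\pi(I-uu^\top)(\xi+\eta)=0$, so it equals
$$\frac{\langle u,\eta\rangle\,\pi u}{1-\|\pi u\|^2}=\langle\nu,\eta\rangle\frac{\pi u}{\sqrt{1-\|\pi u\|^2}},$$
where $\nu$ is the unit vector along $u-\pi u$.

Since $v\notin T$, the available vectors $u$ fill an open subset of the unit sphere. Fix $\nu$ with $\langle\nu,\eta\rangle\ne0$ and vary $\pi u$. The limits are then Zariski dense in $T$, and so are the vectors $\xi$.

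By Lemma 3, $\widehat M$ lies in an irreducible variety of dimension $k+1$. Hence $M$ lies in a variety of dimension $k$. A nondegenerate critical point of $\varphi$ on this variety is algebraic in $\mathbf x$, a contradiction. ∎

Assume now that $z$ is algebraic. The Zariski closure $X\subset\mathbb C^n$ of $M$ is irreducible of dimension $k$. Let $X^\circ$ be the set of its smooth points at which $q$ is nondegenerate on the tangent space. The pair $\zeta=(z,\mu)$ solves
$$q(z-x_E)=\mu^2q(z-x_P),\qquad (z-x_E)-\gamma\mu(z-x_P)\perp T_zX. \tag{6}$$
These are $k+1$ equations on $X^\circ\times\mathbb C$. A solution is *regular* if their Jacobian is nonzero. When $rs\ne0$, regular solutions correspond to nondegenerate critical points of $s-r/\gamma$.

In the *flat case* $X=T$, put $h_E=q(x_E-\pi x_E)$, $h_P=q(x_P-\pi x_P)$ and $\rho=q(\pi d)$. For $\rho\ne0$, system (6) becomes
$$z=\frac{\pi(x_E-\gamma\mu x_P)}{1-\gamma\mu},\qquad (h_E-h_P\mu^2)(1-\gamma\mu)^2=(1-\gamma^2)\rho\mu^2. \tag{7}$$

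**Proposition 2.** *If $X$ is not an affine subspace, then the Galois group $G$ of $\zeta$ contains $S_6$.*

*Proof.* Choose $\mathbf x_0$ so that $0\in X^\circ$, and write $\zeta(\mathbf x_0)=(0,\mu_0)$. The pair $(0,\mu_0)$ solves (6) at every state $\tau\mathbf x_0$. Its Jacobian is a polynomial in $\tau$ that is nonzero at $\tau=1$. So for all small $\tau>0$ this solution belongs to a branch of $\zeta$.

System (6) is invariant under dilations. Replacing $X$ by $X/\tau$, we may assume that, in any prescribed ball, $X$ is a holomorphic graph as close to $T$ as we wish. Below we make finitely many choices in the flat case and then take $\tau$ small.

*Step 1: Four branches.* The quartic in (7) describes the line sections of the plane curve
$$\mu\mapsto[(1-\gamma\mu)^2:\mu^2(1-\gamma\mu)^2:\mu^2].$$
This parametrization is birational, since the coordinate ratios give $\mu^2$ and $(1-\gamma\mu)^2$, hence $\mu$. By uniform position, the Galois group over $\mathbb C(h_E,h_P,\rho)$ is $S_4$.

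Choose real unit vectors $e_1\in T$ and $e_n\perp T$. The states $x_E=\sqrt{h_E}\,e_n$, $x_P=\sqrt\rho\,e_1+\sqrt{h_P}\,e_n$ define an abelian extension of this field. So loops of states realize at least $A_4$ in the flat case.

Regular solutions along compact paths persist under small perturbations. Thus (6) has four solutions for $X$ that are permuted in the same way. Moreover, $(0,\mu_0)$ is regular at $\mathbf x_0$ in the flat case, because (5), Snell's law and $\gamma r<s$ make $\nabla^2_z\varphi$ negative definite on the real space $T$. Hence one of the four solutions is a branch of $\zeta$, and therefore all four are.

*Step 2: A transposition.* We find a hypersurface around which two of these branches are exchanged. We then show that every other branch is fixed, including those far from the origin.

Fix $0<\psi<\theta<\pi/2$ with $\sin\psi=\gamma\sin\theta$, and set
$$v_*=\sin\theta\,e_1+\cos\theta\,e_n,\qquad u_*=\sin\psi\,e_1+\cos\psi\,e_n,\qquad \mu_*=\frac{\cos^2\psi}{\gamma\cos^2\theta}.$$
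At the state $\mathbf x_*=(v_*,\mu_*u_*)$, the origin is a critical point of $\varphi|_T$. Its Hessian has kernel $\mathbb Ce_1$, and its other eigenvalues equal $1-1/(\gamma\mu_*)\ne0$. Also
$$\partial_{e_1}^3\varphi=3\sin\theta\cos^2\theta\,(1-\gamma/\mu_*)\ne0,\qquad \partial_{e_1}\nabla_{\mathbf x}\varphi=(a_*,-b_*/\gamma),$$
where $a_*=-(I-v_*v_*^\top)e_1$ and $b_*=-(I-u_*u_*^\top)e_1/\mu_*$. These two real vectors are independent and not orthogonal.

This is a fold singularity, which is stable under perturbation [15]. So for $X$ there is a smooth complex hypersurface $\Delta=\{t=0\}$ near $\mathbf x_*$ with the following properties. Off $\Delta$, exactly two solutions lie near $(0,\mu_*)$. They merge on $\Delta$ and are exchanged by a small loop around it. On $\Delta$ we have $\nabla t=(a,-b/\gamma)$ with $(a,b)$ close to $(a_*,b_*)$.

Consider any branch moved by such a loop at a general point of $\Delta$. Continue $r,s,u,v$ and $V=s-r/\gamma$ along with it, and expand them in Puiseux series in $t$. Identities (3) and (4) persist.

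If the least nonzero exponent of $V$ were below $1$, then (3) and $q(a)\ne0$ would make $q(v)$ unbounded. Since $q(v)=1$, it follows that $V,u,v$ have finite limits on $\Delta$. By (4), so do $r,s,z$. The limits of $r$ and $s$ are nonzero, because $x_E,x_P\notin X$ near $\mathbf x_*$.

Since the branch is moved, $V$ has a least non-integer exponent $\sigma>1$. The non-integer exponents of $u,v,s$ are then at least $\sigma-1$. The coefficient of $t^{\sigma-1}$ is zero in $V$, and in $(v,u)$ it is a nonzero multiple of $(a,b)$. Comparing this coefficient in $q(u)=q(v)=1$ and in (4), we find that the limits satisfy
$$\langle a,v\rangle=\langle b,u\rangle=0,\qquad a-\mu b=\lambda s(v-\gamma u) \tag{8}$$
for some $\lambda\in\mathbb C$.

We claim that (8) determines $(z,\mu)$. Define
$$A=a-\mu b-\lambda d,\qquad B=\mu(a-\mu b)-\gamma\lambda d.$$
Since $d=s(v-\mu u)$, (8) gives $A=\lambda s(\mu-\gamma)u$ and $B=\lambda s(\mu-\gamma)v$. Hence
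$$\langle A,b\rangle=0,\qquad\langle B,a\rangle=0,\qquad q(A)=q(B). \tag{9}$$
The first equation expresses $\lambda$ through $\mu$, because $\langle b,d\rangle\ne0$ near the flat data. The second is then a quadratic in $\mu$ with leading coefficient $-\langle a,b\rangle\neq0$. The product of its roots is $\gamma\langle a,d\rangle/\langle b,d\rangle$.

For the flat data at $\mathbf x_*$, this product is $\gamma\mu_*^2\cos\theta/\cos\psi$. One root is $\mu_*$, with $\lambda=\sin\theta$. The other is therefore $\mu'=\cos\psi/\cos\theta$, and $1<\mu'<\mu_*$.

At the root $\mu'$, the vectors $A,B$ lie in the plane of $e_1,e_n$. The first two equations of (9) thus give $A=c_1u_*$ and $B=c_2v_*$. The identity $B-\mu'A=(\mu'-\gamma)\lambda d$ gives
$$c_2=(\mu'-\gamma)\lambda,\qquad \mu'c_1=\mu_*c_2.$$
If $c_2=0$, then $\lambda=0$ and $A=0$, so $a_*=\mu'b_*$, which is false. Hence $c_1^2\ne c_2^2$, and the third equation of (9) fails.

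By continuity, for nearby data only the root near $\mu_*$ can satisfy (9). It determines $z$ through $x_P-z=B/(\lambda(\mu-\gamma))$. This proves the claim.

All moved branches therefore have the same limit as the two that merge in the fold. Only two solutions lie near that limit, so the loop acts as a transposition. Conjugating by the loops of Step 1 shows that $G$ contains every transposition of our four branches.

*Step 3: Two more branches.* Put $x_P=x_E+\varepsilon\omega$, with $(x_E,\omega)$ near $(e_n,e_1)$ and $\varepsilon$ small. Let $p(x_E)$ be the foot of the normal from $x_E$ to $X$ that lies near the origin. At $\varepsilon=0$, the pairs $(p,1)$ and $(p,-1)$ are regular solutions of (6). They give two of our four branches.

To find the other two, substitute $1-\gamma\mu=\varepsilon\kappa$ in (6), divide the second condition by $\varepsilon$, and set $\varepsilon=0$. Writing $w$ for the point of $X$, we get
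$$q(w-x_E)=0,\qquad \kappa(w-x_E)+\omega\perp T_wX. \tag{10}$$
In the flat case at $(e_n,e_1)$, this has the regular solutions $(w,\kappa)=\pm(ie_1,i)$. They persist for $X$ and for small $\varepsilon$. Fix one of the resulting algebraic germs $(w,\kappa)$, and call the corresponding branch $\zeta_1$.

Step 4 shows that some loop in $(x_E,\omega)$ fixes $(w,\kappa)$ and carries $p$ to a different germ $p'$. We can choose the loop so that $(p,\pm1)$ and $(w,\kappa)$ stay regular along it. For small $\varepsilon$, it gives an element of $G$ that fixes $\zeta_1$ and sends the branches near $(p,\pm1)$ to two new branches near $(p',\pm1)$.

By conjugation, $G$ contains the transpositions of $\zeta_1$ with five other branches. These generate $S_6$.

*Step 4: The loop exists.* Suppose it does not. Then $p\in\mathbb C(x_E,\omega,w,\kappa)$ by Galois theory.

Let $\mathcal I\subset\mathbb C^n\times X^\circ$ be the irreducible hypersurface swept out by $(x_E,w)$. Its equation is $q(w-x_E)=0$ if $n\ge3$, and a linear factor of this equation if $n=2$. The second condition in (10) is linear in $(\omega,\kappa)$, so the field above is purely transcendental over $\mathbb C(\mathcal I)$. As $p$ is algebraic in $x_E$, it follows that $p\in\mathbb C(\mathcal I)$.

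Let $\mathcal N=\{(z,x_E):z\in X^\circ,\ x_E-z\perp T_zX\}$, and let $\delta$ be the degree of its projection to $x_E$. This is the Euclidean distance degree of [9]. We show that the fiber product $\mathcal J=\mathcal N\times_{\mathbb C^n}\mathcal I$ is irreducible.

It is a hypersurface in $\mathcal N\times X^\circ$, which is a bundle over $X^\circ\times X^\circ$ with fiber $\mathbb C^{n-k}$. It contains no whole fiber, so all its components dominate the base. It therefore suffices to check that its equation is irreducible over the function field of the base.

For $n=2$ the equation is linear. For $n\ge3$, let $\pi_z$ be the orthogonal projection onto $T_zX$. In the fiber coordinate $\nu=(I-\pi_z)(x_E-w)$, the equation reads
$$q(\nu)=-q\big(\pi_z(z-w)\big).$$
The right side is not identically zero, so this is irreducible if $n-k\ge2$. If $n-k=1$, reducibility would make the right side the square of a meromorphic germ at $z=w=0$. This is impossible, because its lowest-order term is a quadratic form of rank $k\ge2$.

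The map $\mathcal J\to\mathcal I$ has degree $\delta$, and $p$ gives a rational section of it. Irreducibility forces $\delta=1$. So $p$ is a real rational map, and $p(z+\nu)=z$ for general $z\in M$ and general real $\nu\perp T_zM$.

The rational function $\Phi(x)=\|x-p(x)\|^2$ satisfies $\|\nabla\Phi\|^2=4\Phi$. On a general real line, $\sqrt\Phi$ is therefore $1$-Lipschitz between poles. It is then bounded near any pole, so there are none. Comparing $\sqrt\Phi$ at $z+\nu$ and at points tending to $z'\in M$ gives
$$\|\nu\|\le\|z+\nu-z'\|\qquad\text{for all } z,z'\in M \text{ and all real } \nu\perp T_zM.$$
Letting $\nu$ grow in both directions gives $z'-z\in T_zM$. So $X$ is affine, a contradiction. ∎

**Theorem 2.** *Let $V_a$ be analytic on a connected open set $U\subset\mathcal R_a$. The following are equivalent.*

1. *At least one of the value, the attack point, the attacker's optimal strategy and the defender's optimal strategy has closed form on $U$.*
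2. *All four are expressible by radicals.*
3. *The set $z(U)$ is flat, that is, it has nonempty interior in its affine hull.*

*Proof.* Assume (1). By Lemma 4 and Proposition 1, $\zeta$ has closed form and is algebraic. Its Galois group is solvable by Lemma 1, so $X$ is affine by Proposition 2. Analyticity gives $z(U)\subset X$, which proves (3).

Assume (3). By Sard's theorem, $M$ is open in the affine hull of $z(U)$. Then $z$ is either constant or given by the quartic (7), which proves (2). Clearly (2) implies (1). ∎

**Theorem 3.** *For every $n\ge2$ and $0<\gamma<1$, the attack game is solvable in closed form if and only if $\Omega$ is a polyhedron.*

*Proof.* Let $\Omega$ be a polyhedron. Then $z$ is semialgebraic. So there are finitely many connected open sets, with dense union in $\mathcal R_a$, on each of which $z$ is analytic and stays in the relative interior of one face. There $z$ is either constant or given by (7) for the affine hull of that face.

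Conversely, let $V_a$ have closed form on sets $U_1,\dots,U_N$ with dense union. Let $L_i$ be the affine hull of $z(U_i)$, and let $L$ be that of $\Omega$. By Theorem 2 and analyticity, $u-\gamma v\perp L_i$ throughout $U_i$.

Let $z_0$ be a relative boundary point of $\Omega$, with a unit outer normal $\nu$ parallel to $L$. Take $x_E=z_0+\nu$ and $x_P=z_0+2\nu/\gamma$. For $y\in\Omega$,
$$\varphi(y)\le\|d\|-(1/\gamma-1)\|y-x_E\|\le1/\gamma=\varphi(z_0).$$
So this state lies in $\mathcal R_a$ and has attack point $z_0$. Here $u-\gamma v=(1-\gamma)\nu$ is not orthogonal to $L$. The state lies in the closure of some $U_i$, and continuity gives $z_0\in L_i\ne L$.

The relative boundary of $\Omega$ is thus covered by finitely many hyperplanes of $L$. Hence $\Omega$ is a union of closed cells of their arrangement. A convex finite union of polyhedra is a polyhedron. ∎

**Remark 1.** If $\Omega$ is strictly convex with $C^1$ boundary, then $V_a$ has closed form on no open set at all. A flat subset of $\partial\Omega$ is then a single point, and the states with a given attack point depend on only $n+1<2n$ parameters.

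**Remark 2.** Theorems 2 and 3 remain true if the tower may also adjoin roots of polynomials of degree at most five. Lemma 2 is unaffected. In Lemma 1, take a conjugate of $A_6\le G$ that moves the given branch. It is perfect and has no proper subgroup of index at most five. It therefore lies in every $G_j$, although $G_m$ fixes that branch.

## V. Examples

**Example 1 (Point and half-space).** These two examples of [3] are polyhedra. Both games are solvable by radicals.

**Example 2 (Ball).** For the unit ball, $V_c=\|\alpha\|-1-\beta$. In the attack game, (6) makes $z$ parallel to $y=x_E-\gamma\mu x_P$. Eliminating $z$ gives the sextic
$$\big[1+q(x_E)-\mu^2(1+q(x_P))\big]^2q(y)=4\langle y,\ x_E-\mu^2x_P\rangle^2,$$
and $z$ is rational in $(\mathbf x,\mu)$. By Proposition 2, the Galois group is $S_6$ for every $\gamma\in(0,1)$. So the ball, one of the simple targets of [3], has no closed-form attack strategy. It also shows that "five" cannot be replaced by "six" in Remark 2.

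**Example 3 (Spheroid).** The ellipsoid treated numerically in [3] has semiaxes $(a_1,a_2,a_3)=(0.8,0.4,0.4)$. The Lagrange multiplier $\lambda$ of the projection solves $\sum_i a_i^2\alpha_i^2/(a_i^2+\lambda)^2=1$, which is a quartic because $a_2=a_3$. Its capture game is therefore solvable by radicals. Its attack game has no closed form, by Remark 1.

**Example 4 (Quartic square).** Let $\Omega=\{x^4+y^4\le1\}$, the planar version of the quartic cube of [3]. The distance from the center has eight nondegenerate critical points on the boundary. They persist at nearby points. Since only four lines are normal at two points, a general nearby point lies on eight distinct normals. The boundary is analytic and connected, so the normals lie on one irreducible curve, of degree at least eight. By Theorem 1 and Remark 1, neither game has a closed form.

**Example 5 (Involute).** Let a planar target be bounded in part by an involute of the unit circle. The normals there are tangent to the circle, so they form a conic in the dual plane. In suitable polar coordinates $(R,\vartheta)$ the distance is $\sqrt{R^2-1}-\arccos(1/R)-\vartheta$. The capture value thus has a closed form that is not algebraic, which Proposition 1 rules out for the attack game.

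## VI. Conclusion

We have shown that the attack game on a convex target is solvable in closed form exactly when the target is a polyhedron. The obstruction is local, holds at every speed ratio below one, and applies to each player's strategy separately. The planar capture game admits more targets, including conics and involutes of circles. The corresponding classification of the capture game for $n\ge3$ is not addressed here.

## References

[1] R. Isaacs, *Differential Games*. Wiley, 1965.

[2] R. Yan, Z. Shi, and Y. Zhong, "Guarding a subspace in high-dimensional space with two defenders and one attacker," arXiv:1904.01113.

[3] Y. Lee and E. Bakolas, "Guarding a target set from a single attacker in the Euclidean space," arXiv:2109.07075.

[4] H. Fu and H. H.-T. Liu, "Justification of the geometric solution of a target defense game with faster defenders and a convex target area using the HJI equation," *Automatica*, vol. 149, 110811, 2023.

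[5] M. Dorothy, D. Maity, D. Shishika, and A. Von Moll, "One Apollonius circle is enough for many pursuit-evasion games," *Automatica*, 2024.

[6] S. Ivanov and E. Koshkin, "Discrete-time optimal pursuit in reach-avoid games," arXiv:2612.07371.

[7] C. Bajaj, "The algebraic degree of geometric optimization problems," *Discrete Comput. Geom.*, vol. 3, 1988.

[8] J.-L. De Carufel, C. Grimm, A. Maheshwari, M. Owen, and M. Smid, "A note on the unsolvability of the weighted region shortest path problem," *Comput. Geom.*, vol. 47, 2014.

[9] J. Draisma, E. Horobeţ, G. Ottaviani, B. Sturmfels, and R. R. Thomas, "The Euclidean distance degree of an algebraic variety," *Found. Comput. Math.*, vol. 16, 2016.

[10] T. Duff, "A Galois-theoretic complexity measure for solving systems of algebraic equations," arXiv:2503.17884.

[11] E. Arbarello, M. Cornalba, P. A. Griffiths, and J. Harris, *Geometry of Algebraic Curves*, vol. I. Springer, 1985.

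[12] A. Khovanskii, *Topological Galois Theory*. Springer, 2014.

[13] J. F. Ritt, *Integration in Finite Terms*. Columbia Univ. Press, 1948.

[14] J.-B. Bost, "Algebraic leaves of algebraic foliations over number fields," *Publ. Math. IHÉS*, vol. 93, 2001.

[15] V. I. Arnold, S. M. Gusein-Zade, and A. N. Varchenko, *Singularities of Differentiable Maps*, vol. I. Birkhäuser, 1985.
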